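\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Val}{\mathsf{Val}}
\DeclareMathOperator{\AppLoss}{\mathsf{AppLoss}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Efficient Reductions for Blackwell Approachability}
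\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dann et al.\ (2024) asked whether Blackwell approachability can be reduced to regret minimization in a way that preserves the optimal rate of each instance. They showed that neither the classical reduction nor any linear equivalence achieves this for external regret. We settle the question for all oracle-efficient reductions to external regret.

We do so by determining the factor that an efficient learner must lose against the optimal rate of an instance. Up to logarithms and polynomial factors in the dimension, this factor is $1$ for external regret, $T^{1/4}$ for proper or improper $\phi$-regret with a symmetric loss set, and $T^{1/2}$ for approachability, where $T$ is the horizon. The first two upper bounds come from new polynomial-time algorithms. The lower bounds are unconditional in the oracle model and hold in dimension $\polylog T$. In particular, some targets are approachable at rate $\widetilde O(1/T)$, yet no efficient learner improves on Blackwell's rate $1/\sqrt T$ by more than logarithmic factors.

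It follows that every efficient reduction to external regret, linear or not, distorts rates by $\widetilde\Omega(\sqrt T)$ on approachability instances, and by $\widetilde\Omega(T^{1/4})$ even on proper $\phi$-regret instances with symmetric losses. Both exponents are tight.
\end{abstract}

\section{Introduction}

In the approachability problem of \citet{Bla56}, a learner plays a repeated game and tries to keep many cumulative payoffs small at once. Calibration, swap regret and many constrained learning problems have this form. The standard way to solve them is by reduction to external regret minimization \citep{GGM08,ABH11}, for which a large body of algorithms is available.

\citet{DMMSS24} observed that the classical reduction can turn an easy instance into a hard one, and asked which reductions preserve optimal rates. The goal behind their question is an efficient learner that matches the optimal rate of whichever instance it is given. They note that this goal is open even for online linear optimization. They also note that unrestricted reductions are not a meaningful notion, since any two instances with the same rate would be equivalent. They therefore study linear equivalences, under which they separate external regret, proper $\phi$-regret and improper $\phi$-regret.

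A linear equivalence must reproduce the regret exactly, round by round. These separations thus leave open whether a reduction could succeed by changing the dimension, acting nonlinearly, using many instances, or giving up a modest factor in the rate. In this paper we allow all of this and require only efficiency. We show that the problems remain far apart, and we determine how far.

\subsection{Our results}

Let $\Val_T(\cI)$ be the smallest cumulative loss that any algorithm can guarantee over $T$ rounds of a $d$-dimensional instance $\cI$ with payoffs in $[-1,1]$. Our learners access the convex sets that define $\cI$ through linear optimization oracles, and are given a number $V\ge\Val_T(\cI)$. We ask which multiple of $V$ an efficient learner can guarantee. Table~\ref{tab:main} gives the answer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Class & Achievable factor & Unavoidable factor\\ \hline
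External regret, any loss set & $O(d^2\log^2T)$ (Theorem~\ref{thm:ext}) & $1$\\
$\phi$-regret, symmetric loss set & $\widetilde O(d)\,T^{1/4}$ (Theorem~\ref{thm:sym}) & $T^{1/4}/\poly(d)$ (Theorem~\ref{thm:lower})\\
Approachability, $V\ge1$ & $O(d)\,T^{1/2}$ (classical) & $T^{1/2}/\poly(d)$ (Theorem~\ref{thm:lower})
\end{tabular}
\caption{The loss of an efficient learner, as a multiple of $V$. The lower bounds hold with $d=\polylog T$. The middle row is the same for proper and improper $\phi$-regret.}\label{tab:main}
\end{table}

\begin{itemize}
\item \textbf{External regret.} A single polynomial-time algorithm comes within $O(d^2\log^2T)$ of the optimal regret on every instance of online linear optimization. It assumes no symmetry or curvature, so it covers instances whose optimal regret is of order $\log T$, of order $\sqrt T$, or anything in between.

\item \textbf{$\phi$-regret.} When the loss set is symmetric, a second polynomial-time algorithm comes within $\widetilde O(d)\,T^{1/4}$ of the optimum. The exponent $1/4$ cannot be improved, even on proper instances.

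\item \textbf{Approachability.} There are instances with $\Val_T\le\polylog T$ on which every learner making polynomially many oracle calls has loss $\sqrt T/\polylog T$.

\item \textbf{Reductions.} Composing a reduction with our first algorithm produces an efficient learner. Hence efficient reductions to external regret lose the factors in the last column (Theorem~\ref{thm:red}). These factors can be attained without using the external regret learner at all. Similarly, approachability has no efficient rate-preserving reduction to $\phi$-regret with symmetric losses and the same horizon.
\end{itemize}

The algorithms do not really need to know $V$ (Appendix~\ref{app:doubling}), and the lower bounds hold even when it is known. We have not optimized the dependence on $d$.

\subsection{An illustrative example}

The following informal example shows where the exponents come from. Let $\Theta=[-\sqrt T,\sqrt T]$. In each round the learner picks a point $y\in\Theta$ and a stake $\sigma\in[w(y),1]$, and the adversary picks $h\in[-1,1]$. The regret against $\theta\in\Theta$ grows by $\sigma(y-\theta)h$. If the minimum stake is $w\equiv1$, this is external regret, and the optimal loss is of order $T$.

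Now suppose that high stakes are required only near one point $c$, say $w(y)=1/(1+|y-c|)$. The learner can use a regularizer of slope $\lambda$ that bends sharply at $c$. Its loss after $t$ rounds is about $\lambda\sqrt T+t/\lambda$, which is $T^{3/4}$ for the best $\lambda$. If it also receives a small constant bonus in each round, a constant $\lambda$ suffices and the loss drops to $\sqrt T$.

Our hard instances have $T$ such points, placed along a random walk in dimension $\polylog T$. The points of this walk are in convex position, so a single convex regularizer can bend at all of them, and the bounds $T^{3/4}$ and $\sqrt T$ survive. But that regularizer depends on the future of the walk, which the oracle does not reveal. A learner who sees only the past loses nearly a constant in every round. The two resulting ratios are $T^{1/4}$ and $T^{1/2}$.

\subsection{Prior work}

\paragraph{Reductions and rates.} The closest work is \citet{DMMSS24}, whose problem classes we use. Besides their separations, they give a tight reduction from approachability to improper $\phi$-regret, with a loss set that need not be symmetric. \citet{LHJT26} prove approachability equivalent to gradient equilibrium. \citet{MP13} study when a set can be approached at rate $1/T$. For linear swap regret, \citet{DFFPS25} and \citet{AFFLS26} give efficient algorithms with worst-case regret $\poly(d)\sqrt T$.

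\paragraph{Instance-optimal learning.} \citet{SST11} show that some version of mirror descent is nearly optimal when the action and loss sets are symmetric. \citet{GSJ24} compute a regularizer that is optimal up to a constant, in time exponential in $d$, and leave asymmetric sets open. They also show that verifying the strong convexity of a regularizer is hard, which by itself does not bound the regret of efficient learners. For symmetric sets, a $\poly(d)$ factor already follows from gradient descent in suitable coordinates. The content of Theorem~\ref{thm:ext} is the asymmetric case, where faster rates occur \citep{HLGS17}.

\paragraph{Computational lower bounds.} \citet{HK16} prove oracle lower bounds for learning with many experts. \citet{WGKT26} and \citet{Agg26} prove regret lower bounds for projection-free learners with a limited number of oracle calls. \citet{ABH26} give a conditional computational gap for tracking a small set of experts. Our gap is a power of $T$ in dimension $\polylog T$. By Theorem~\ref{thm:ext}, external regret has no such gap.

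\paragraph{Techniques.} Both algorithms use continuous exponential weights \citep{Cov91,HAK07}. Lemma~\ref{lem:pair} is an approximate mixability inequality in the tradition of \citet{Vov98} and \citet{Aud09}; here it is derived from the optimal regret itself. The lower bound draws on three known ideas: a martingale of comparators, as in games of incomplete information \citep{AM95}; random directions that are revealed one at a time \citep{Nem94}; and a large-margin embedding of thresholds \citep{FSSS03}, compressed by random projection \citep{AV99}.

\section{Model and Preliminaries}

We write $|\cdot|$ for the Euclidean norm. Constants in $O(\cdot)$ are absolute.

\subsection{Approachability}

An \emph{instance} $\cI$ of dimension $d$ consists of compact convex sets $\cP,\cL,\Theta\subseteq\R^d$ and a function $u_\theta(p,\ell)$ that is affine in each of $\theta$, $p$ and $\ell$. The constraint set of \citet{DMMSS24} is $\{u_\theta:\theta\in\Theta\}$. The instance is \emph{normalized} if $|u|\le1$ on these sets. In round $t$ the learner plays $p_t\in\cP$, and then the adversary plays $\ell_t\in\cL$. The loss after $t$ rounds is
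\[
\AppLoss_t=\max_{\theta\in\Theta}\sum_{s=1}^t u_\theta(p_s,\ell_s).
\]
We let $\Val_T(\cI)$ be the least $V$ for which some deterministic algorithm ensures $\AppLoss_t\le V$ for all loss sequences and all $0\le t\le T$. Backward induction shows that an optimal algorithm exists, and we denote it by $\cA^*$.

We work at a finite horizon because efficiency is our subject. If the instance is fixed and $T\to\infty$, then $\poly(T)$ oracle calls eventually reveal the instance to any fixed accuracy.

\subsection{Regret minimization}

A \emph{$\phi$-regret} instance has $u_\theta(p,\ell)=\ip{p-\phi_\theta(p)}{\ell}$ for affine maps $\phi_\theta$. It is \emph{proper} if each $\phi_\theta$ maps $\cP$ into $\cP$. An \emph{improper} instance only requires each $\phi_\theta$ to have a fixed point in $\cP$. An \emph{external regret} instance has $\Theta=\cP$ and $\phi_\theta\equiv\theta$.\footnote{This is online linear optimization, the target of the classical reduction. \citet{DMMSS24} also use the term when $\Theta$ is a strict subset of $\cP$; we do not.}

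An instance is \emph{symmetric} if $u$ is linear in $\ell$ and $\cL=-\cL$. This includes all $\phi$-regret instances with a symmetric loss set. For symmetric instances and for external regret, $\Val_T$ equals the usual minimax loss at time $T$. Indeed, the adversary can preserve the loss reached at an earlier time, by playing $0$ in the first case and the average of its past losses in the second.

\subsection{Efficient learners and efficient reductions}\label{sec:defs}

A \emph{learner} for a normalized instance receives $T$, a number $V\in(0,T]$ with $\Val_T(\cI)\le V$, the coefficients of $u$, and linear optimization oracles for $\cP$, $\cL$ and $\Theta$. It \emph{guarantees} loss $R$ if, given $\delta>0$, it ensures $\max_{t\le T}\AppLoss_t\le R$ with probability $1-\delta$, even when the adversary sees $p_t$ before choosing $\ell_t$. It is \emph{efficient} if it runs in time polynomial in $d$, $T$, $1/\delta$ and $\log(T/V)$, with oracle calls and real arithmetic at unit cost.

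An \emph{efficient reduction} from a class $\cC$ to a class $\cC'$ is a learner for $\cC$ that uses a learner for $\cC'$ as a black box, subject to two rules.
\begin{enumerate}
\item It may start the black box $\poly(d,T)$ times, on valid inputs $(\cI',T',V')$ of its choice. It answers the oracle calls of each run and chooses that run's losses. We require $T'\le\poly(d,T)$, and that $\log(T'/V')$ and the dimension $d'$ of $\cI'$ be at most $\poly(d,\log T)$.
\item Its number of oracle calls is polynomial in $d$, $T$ and the number of calls made by the black box.
\end{enumerate}
The reduction has \emph{distortion} $c$ if, for every $\rho\ge1$, its loss is at most $c\rho V$ whenever each run of the black box keeps its loss at most $\rho V'$. In words, it turns $\rho$-optimal learners into $c\rho$-optimal learners. A rate-preserving reduction has distortion $1$. Nothing is assumed about how actions, losses or instances are transformed.

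\subsection{Standard tools and the classical guarantee}

Let $K\subseteq\R^d$ be a compact convex set with a linear optimization oracle. Volumes and densities on $K$ refer to its affine hull. We use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item In polynomial time one can find a \emph{spanner} of $K$: affinely independent points of $K$ such that every point of $K$ is an affine combination of them with coefficients in $[-2,2]$ \citep{AK08}. In these coordinates $K$ is well rounded.
\item In polynomial time, with logarithmic dependence on range and accuracy, one can minimize a convex function over $K$ \citep{GLS88}. One can also sample from a density proportional to the exponential of an affine function on a well-bounded convex body, to any inverse polynomial total variation error \citep{LV06}. We absorb this error into $\delta$.
\item A nonnegative log-concave random variable $X$ has $\Var X\le(\E X)^2$ \citep{KPB61}. Affine images of log-concave distributions are log-concave and have exponential tails on the scale of their standard deviation \citep{LV07}. Hence there is a constant $c_0>0$ such that every log-concave $X$ with $\eta^2\Var X\le c_0^2$ satisfies $\ln\E e^{\eta X}\le\eta\E X+\eta^2\Var X$.
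\item Given $J$ vectors of norm at most $1$ and $\epsilon\in(0,1)$, a random matrix with $m$ rows and independent entries $\pm1/\sqrt m$ preserves all their inner products and squared norms to within $\epsilon$, except with probability $O(J^2)e^{-\Omega(\epsilon^2m)}$ \citep{Ach03}.
\end{enumerate}

The reduction of \citet{ABH11} gives an efficient learner with loss $V+O(d\sqrt T)$ on every normalized instance. It chooses $\theta_t$ by online gradient ascent in the spanner coordinates of $\Theta$, which has regret $O(d\sqrt T)$. It then plays a nearly minimax action of the game $u_{\theta_t}$. That game has value at most $V/T$, since otherwise a constant sequence of losses would defeat $\cA^*$. This is the upper bound in the last row of Table~\ref{tab:main}.

\section{Efficient learners for regret minimization}

Both algorithms follow the same plan. We run $\cA^*$ against a specially chosen adversary and deduce that a certain one-round convex program is feasible. The efficient learner solves that program and never needs to find $\cA^*$.

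\subsection{External regret costs no power of $T$}

\begin{theorem}\label{thm:ext}
There is an efficient learner that guarantees loss $O(d^2\log^2(2T))\,V$ on every external regret instance.
\end{theorem}

Write $\gap_\ell(x)=\ip x\ell-\min_{y\in\cP}\ip y\ell$. Let $m_0$ be the average of a spanner of $\cL$. By (F1), every affine function $f\ge0$ on $\cL$ satisfies
\begin{equation}\label{eq:center}
f(\ell)\le2(d+1)f(m_0)\qquad\text{for all }\ell\in\cL.
\end{equation}
A single round may have losses much larger than $V$, so we first discard the risky actions. Set
\[
\tau=3V\log_2(2T),\qquad B=2(d+1)(\tau+V),\qquad \cK=\{x\in\cP:\gap_{m_0}(x)\le\tau\}.
\]

\begin{lemma}\label{lem:trunc}
On any sequence of at most $T$ losses, the best action in $\cK$ loses at most $\tau$ more than the best action in $\cP$. Moreover, $|\ip{x-x'}{\ell}|\le B$ for all $x,x'\in\cK$ and $\ell\in\cL$.
\end{lemma}

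\begin{proof}
Let $m\in\cL$ be the average of the sequence, and put
\[
G(t)=\min_{x\in\cP}\big[t\gap_m(x)+\gap_{m_0}(x)\big].
\]
This function is nondecreasing and $G(0)=0$. The first claim follows once we show $G(T)\le\tau$.

Let $p_1,\dots,p_j$, with $j\le T$, be the actions of $\cA^*$ on the constant sequence $m$. Then $\sum_{s\le j}\gap_m(p_s)\le V$. On the sequence $(m,\dots,m,m_0)$ of length $s\le j$, the regret of $\cA^*$ is
\[
\sum_{i<s}\gap_m(p_i)+\gap_{m_0}(p_s)-G(s-1)\le V.
\]
Thus $\gap_{m_0}(p_s)\le V+G(j-1)$. Taking $x$ to be the average of $p_1,\dots,p_j$ gives $G(2j)\le3V+G(j-1)$. With $j=\lceil t/2\rceil$ we get $G(t)\le3V+G(\lfloor t/2\rfloor)$ for $1\le t\le T$, and so $G(T)\le\tau$.

For the second claim, fix $x\in\cK$ and let $f(\ell)=\ip{x-p_1}{\ell}+V$. The guarantee of $\cA^*$ after one round gives $f\ge0$ on $\cL$. Also $f(m_0)\le\tau+V$. By \eqref{eq:center}, $0\le f\le B$ on $\cL$. The same holds for $x'$, and we subtract.
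\end{proof}

The next lemma says that for any two actions in $\cK$, some action beats their midpoint by an amount quadratic in their disagreement. Let $\eta=1/(600B)$.

\begin{lemma}\label{lem:pair}
For all $x,x'\in\cK$ there is $p\in\cP$ such that
\begin{equation}\label{eq:pair}
\Big\langle p-\frac{x+x'}2,\ell\Big\rangle+\eta\ip{x-x'}{\ell}^2\le\frac BT\qquad\text{for all }\ell\in\cL.
\end{equation}
\end{lemma}

\begin{proof}
Take any distribution on $\cL$, with mean $m$. Put $X=\ip{x-x'}{\ell}/2$, $s^2=\E X^2$ and $\Delta=\gap_m((x+x')/2)\ge0$. By the minimax theorem it suffices to show that $4\eta s^2\le\Delta+B/T$. This is immediate if $s^2<144B^2/T$. Otherwise $j=\lceil144B^2/s^2\rceil$ is at most $T$, and $j\le145B^2/s^2$ because $s\le B$.

Run $\cA^*$ on $j$ independent losses from the distribution, and let $S$ be the sum of the corresponding copies of $X$. The expected total loss of $\cA^*$ is at least $j\min_p\ip pm$. The better of $x$ and $x'$ beats their midpoint by $|S|$. Therefore
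\[
V\ge\E|S|-j\Delta.
\]
We have $\|S\|_2\ge\max\{|\E S|,s\sqrt j\}$. Since $|X-\E X|\le B$ and $js^2\ge B^2$,
\[
\E(S-\E S)^4\le3j^2s^4+jB^2s^2\le4j^2s^4.
\]
Hence $\|S\|_4\le(1+\sqrt2)\|S\|_2$. H\"older's inequality gives $\E|S|\ge\|S\|_2^3/\|S\|_4^2\ge s\sqrt j/6\ge2B$. As $V\le B$, we conclude that $\Delta\ge B/j\ge s^2/(145B)\ge4\eta s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
We can efficiently find a point that satisfies \eqref{eq:pair} with $3B/T$ on the right. To do so, replace the square $a^2=\ip{x-x'}{\ell}^2$ by $\max_\lambda(2\lambda a-\lambda^2)$, where $\lambda$ ranges over the multiples of $B/T$ in $[-B,B]$. This lowers the left side by at most $B/T$. Its maximum over $\ell$ becomes a convex function of $p$ that can be evaluated with $2T+1$ oracle calls, and we minimize this function to accuracy $B/T$.

Let $\mu_t$ be the distribution on $\cK$ with density proportional to $\exp(-\eta\sum_{s<t}\ip x{\ell_s})$, and let $q_t$ be its mean. The set $\cK$ contains a copy of $\cP$ scaled by $\min\{1,\tau\}$, so (F2) lets us sample from $\mu_t$. In round $t$, the learner draws many independent pairs $(x,x')$ from $\mu_t\times\mu_t$, computes the above point for each pair, and plays the average $p_t$ of these points.

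For every $\ell\in\cL$, the quantity $\ip{p_t-q_t}{\ell}-3B/T$ is then at most the empirical mean of
\[
\Big\langle\frac{x+x'}2-q_t,\ell\Big\rangle-\eta\ip{x-x'}{\ell}^2.
\]
This expression has expectation $-2\eta\Var_{\mu_t}\ip x\ell$. It is a quadratic polynomial in the spanner coordinates of $\ell$, with $O(d^2)$ coefficients of size $O(B)$. By Hoeffding's inequality, polynomially many pairs ensure, with probability $1-\delta$, that
\[
\ip{p_t}{\ell}\le\ip{q_t}{\ell}-2\eta\Var_{\mu_t}\ip x\ell+4B/T\qquad\text{for all }t\le T\text{ and }\ell\in\cL.
\]
Since $e^a\le1+a+a^2$ for $|a|\le1$, it follows that
\[
\ln\E_{\mu_t}e^{-\eta\ip x{\ell_t}}\le-\eta\ip{q_t}{\ell_t}+\eta^2\Var_{\mu_t}\ip x{\ell_t}\le-\eta\ip{p_t}{\ell_t}+4\eta B/T.
\]
Summed over the first $t$ rounds, the left side telescopes to $\ln\E_{\mu_1}\exp(-\eta\sum_{s\le t}\ip x{\ell_s})$. Let $x^*$ be the best action in $\cK$ for these rounds. The set $x^*+(\cK-x^*)/T$ has $\mu_1$-measure at least $T^{-d}$, and each of its points has total loss within $B$ of that of $x^*$. Together with Lemma~\ref{lem:trunc}, this gives
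\[
\AppLoss_t\le\tau+5B+\frac{d\ln T}\eta=O(d^2\log^2(2T))\,V.\qedhere
\]
\end{proof}

\subsection{Symmetric $\phi$-regret costs at most $T^{1/4}$}

\begin{theorem}\label{thm:sym}
There is an efficient learner that guarantees loss $O(d\log(2T/V))\,T^{1/4}V$ on every symmetric instance, for $T\ge\max\{d,100\}$.
\end{theorem}

Write $g_{p,\ell}$ for the affine function $\theta\mapsto u_\theta(p,\ell)$. For a distribution $\mu$ on $\Theta$, let $\|g\|_\mu$ be the standard deviation of $g$ under $\mu$. Set
\[
r=10\,VT^{-3/4},\qquad D=VT^{-1/4},\qquad\text{so that } r\le D\le V.
\]
The algorithm of \citet{GGM08} plays a fixed point of the average transformation. We play an approximate fixed point at which the transformations also nearly agree with one another. The next lemma shows that one exists.

\begin{lemma}\label{lem:step}
Let $\mu$ be a log-concave distribution on $\Theta$ with mean $q$. There is $p\in\cP$ such that $|g_{p,\ell}(q)|\le r$ and $\|g_{p,\ell}\|_\mu\le D$ for all $\ell\in\cL$.
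\end{lemma}

\begin{proof}
Suppose not. We construct an adversary against $\cA^*$. Let $x$ be the sum of the functions $g_{p_s,\ell_s}$ so far, and consider the potential
\[
F=\|x\|_\mu^2+\lambda x(q),\qquad\text{where }\lambda=5VD/r\ge5V.
\]
When $\cA^*$ plays $p$, pick a loss $\ell$ that violates the conclusion. By symmetry we may scale it down so that $g=g_{p,\ell}$ has $\max\{|g(q)|/r,\ \|g\|_\mu/D\}=1$. We may also choose its sign so that $F$ increases by
\begin{equation}\label{eq:inc}
\big|2\Cov_\mu(x,g)+\lambda g(q)\big|+\|g\|_\mu^2.
\end{equation}
In particular, $F\ge0$ throughout.

The function $V-x$ is always nonnegative on $\Theta$, so (F3) gives $\|x\|_\mu\le V-x(q)$. If $x(q)$ lay in $[-2V,-V]$, we would have $F\le(V-x(q))^2+5Vx(q)<0$. Since $x(q)$ starts at $0$ and moves by at most $r\le V$ per round, it stays above $-V$. Hence at all times
\[
\|x\|_\mu\le2V\qquad\text{and}\qquad F\le4V^2+\lambda V\le9V^2D/r.
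\]
If $\|g\|_\mu=D$, the increment \eqref{eq:inc} is at least $D^2$. Otherwise $|g(q)|=r$, and the increment is at least $\lambda r-4VD=VD\ge D^2$. After $T$ rounds we obtain $TD^2\le9V^2D/r$. This contradicts $rD=10V^2/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $x_t=\sum_{s\le t}g_{p_s,\ell_s}$ and $\eta=c_0/(5D\sqrt T)$. In round $t$, let $\mu_t$ have density proportional to $e^{\eta x_{t-1}}$ on $\Theta$, with mean $q$ and covariance $\Sigma$. By (F2) and the tail bound in (F3), polynomially many samples give, with probability $1-\delta/T$, estimates with
\[
|\Sigma^{-1/2}(\hat q-q)|\le1/T,\qquad\Sigma/2\preceq\hat\Sigma\preceq2\Sigma.
\]
Let $v_1,v_2,\dots$ be the columns of $\hat\Sigma^{1/2}$. For every affine $g$, we then have $|g(\hat q)-g(q)|\le\|g\|_{\mu_t}/T$, and $\sum_i\ip{\nabla g}{v_i}^2$ is within a factor $2$ of $\|g\|_{\mu_t}^2$. Consider the convex function
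\begin{equation}\label{eq:program}
p\longmapsto\max_{\ell\in\cL}\ \max\Big\{\frac{|g_{p,\ell}(\hat q)|}r,\ \max_i\frac{|\ip{\nabla g_{p,\ell}}{v_i}|}D\Big\}.
\end{equation}
It can be evaluated with $d+1$ oracle calls, and its minimum is at most $2$ by Lemma~\ref{lem:step}. The learner plays a point $p_t$ at which it is at most $3$.

Whatever the loss $\ell_t$, the function $g=g_{p_t,\ell_t}$ satisfies $\|g\|_{\mu_t}\le5\sqrt d\,D$ and $g(q)\le3r+5\sqrt d\,D/T\le4r$. Since $d\le T$, (F3) applies and gives $\ln\E_{\mu_t}e^{\eta g}\le4\eta r+25\eta^2dD^2$. Telescoping, we get
\[
\eta^{-1}\ln\E_{\mu_1}e^{\eta x_t}\le4rT+25\eta dD^2T=O(d)\,T^{1/4}V.
\]
Now shrink $\Theta$ by the factor $V/(2T)$ towards a maximizer of $x_t$. Since $|x_t|\le T$, on the shrunken set $x_t$ is within $V$ of its maximum. So the left side is at least $\AppLoss_t-V-(d/\eta)\ln(2T/V)$. The theorem follows because $1/\eta=O(T^{1/4}V)$.
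\end{proof}

\section{Lower bounds for $\phi$-regret and approachability}

Our lower bounds hold for a much stronger oracle. The learner knows $\cL$, $\Theta$ and $u$ completely and has unlimited computation. In one \emph{call}, it names any continuous function and receives the lexicographically first minimizer of that function over $\cP$. Linear optimization, projection, membership and separation are all special cases.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all large $T$ and all integers $n\ge(\ln T)^3$. For each row below, there is a finite family of normalized instances of dimension at most $n^C$ that differ only in $\cP$ and obey the stated bound on $\Val_T$. Every randomized learner making at most $2^{n/2}$ calls has at least the stated expected loss, on some instance of the family and some fixed loss sequence.
\begin{center}
\renewcommand{\arraystretch}{1.2}
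\begin{tabular}{ll|c|c}
&Class&$\Val_T$ at most&$\E\AppLoss_T$ at least\\ \hline
(a)&proper $\phi$-regret with $\cL=-\cL$&$n^CT^{-1/4}$&$n^{-C}$\\
(b)&proper $\phi$-regret&$n^CT^{-1/2}$&$n^{-C}$\\
(c)&approachability&$n^C$&$n^{-C}\sqrt T$
\end{tabular}
\end{center}
\end{theorem}

In this section $a\lesssim b$ means $a\le n^{O(1)}b$. A quantity is \emph{negligible} if it is $(nT)^{-\omega(1)}$. We normalize the instances only at the end.

\subsection{A hidden walk in convex position}

Let $H$ be the least integer with $4^H>T$, so that $\sqrt T<2^H\le2\sqrt T$. Put
\[
N=nH,\qquad M=2n2^H,\qquad\Theta=[-M,M]^N.
\]
Split each $y\in\R^N$ into blocks $y^0,\dots,y^{H-1}\in\R^n$. Define a random walk $c_0=0,c_1,\dots,c_T$ in $\mathbb Z^N$ as follows. At time $t$, each block $k$ for which $4^k$ divides $t$ moves by $2^k$ times a fresh uniform vector in $\{\pm1\}^n$. The other blocks stay put. This walk is a martingale.

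Let $[t]_k=4^k\lfloor t/4^k\rfloor$. Call time $t$ \emph{tame} if $\|c_t-c_{[t]_k}\|_\infty\le n2^k$ for all $0\le k\le H$. Taking $k=H$ shows that both $c_t$ and $c_{t+1}$ then lie in $\Theta$. Call the walk \emph{good} if all times are tame and there are vectors $\nu_0,\dots,\nu_T$ with
\begin{equation}\label{eq:sharp}
|\nu_t|\le n,\qquad\ip{\nu_t}{c_t-c_s}\ge|c_t-c_s|\qquad\text{for all }0\le s,t\le T.
\end{equation}
Condition \eqref{eq:sharp} says that every point of the walk is a sharp vertex of its convex hull.

\begin{lemma}\label{lem:good}
The walk is good except with negligible probability.
\end{lemma}

\begin{proof}
Between times $[t]_k$ and $t$, the blocks $i\ge k$ do not move, and a block $i<k$ makes at most $4^{k-i}$ steps of size $2^i$. By Hoeffding's inequality, a given coordinate moves by more than $n2^k$ with probability at most $2e^{-n^2/2}$. A union bound proves tameness.

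For \eqref{eq:sharp}, first consider one block, which makes $J\le T$ steps. For $0\le j\le J$, let $\chi_j\in\R^J$ be the indicator vector of $\{1,\dots,j\}$, and define $\gamma_j\in\R^J$ by
\[
\gamma_j(i)=(j-i+1)^{-1/2}\quad\text{for }i\le j,\qquad\gamma_j(i)=-(i-j)^{-1/2}\quad\text{for }i>j.
\]
Then $|\gamma_j|\le\kappa:=\sqrt{2(1+\ln T)}$. For $\chi=\chi_j-\chi_{j'}$ we have $\ip{\gamma_j}{\chi}=\sum_{i=1}^{|j-j'|}i^{-1/2}\ge|\chi|$.

Let $\Xi$ be the matrix whose columns are the sign vectors of the steps, divided by $\sqrt n$. The position of the block after $j$ steps is a fixed positive multiple of $\Xi\chi_j$. Apply (F4) with $\epsilon=1/(2\kappa)$ to the unit vectors in the directions of all the $\gamma_j$ and all the differences $\chi$. It fails with probability $T^{O(1)}e^{-\Omega(n/\ln T)}$, which is negligible. When it succeeds,
\[
\ip{4\Xi\gamma_j}{\Xi\chi}\ge2|\chi|\ge|\Xi\chi|\qquad\text{and}\qquad|4\Xi\gamma_j|\le8\kappa.
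\]
Form $\nu_t$ by concatenating the vectors $4\Xi\gamma_j$ of all blocks, with $j=\lfloor t/4^k\rfloor$ in block $k$. Then $\ip{\nu_t}{c_t-c_s}\ge\sum_k|c_t^k-c_s^k|\ge|c_t-c_s|$, and $|\nu_t|\le8\kappa\sqrt H\le n$ for large $T$.
\end{proof}

We now define the minimum stake. For $0\le k<H$ and each multiple $s\in[0,T]$ of $4^k$, consider the open box
\[
B_{k,s}=\{y:\ \|y^k-c_s^k\|_\infty<2^k,\ \ \|y-c_s\|_\infty<2n2^k\}.
\]
The first condition hides the box until time $s$. The second is loose enough for the walk to remain in the box for $4^k$ rounds. Let
\[
w_t(y)=\max\Big(\{2^{-H}\}\cup\{2^{-k}:y\in B_{k,s}\text{ for some }s\le t\}\Big),\qquad w=w_T.
\]
The function $w_t$ depends only on $c_0,\dots,c_t$. It is lower semicontinuous in $y$ and nondecreasing in $t$. Let $\rho(y)=\min_{s\le T}|y-c_s|$.

\begin{lemma}\label{lem:stake}
For every $y\in\Theta$ and $0\le t\le T$:
\begin{enumerate}[label=(\roman*)]
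\item if $t$ is tame, then $w_t(y)\max\{1,\|y-c_t\|_\infty\}\ge1/2$;
\item $w(y)(1+\rho(y))\le3n\sqrt N$;
\item $\Pr[w(y)\ne w_t(y)\mid c_0,\dots,c_t]\le2T2^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k\ge0$ be least with $2^k>\|y-c_t\|_\infty$. It suffices to show $w_t(y)\ge2^{-k}$, which is clear if $k\ge H$. Otherwise put $s=[t]_k$. Then $c_s^k=c_t^k$ and $\|y-c_s\|_\infty<2^k+n2^k$, so $y\in B_{k,s}$.

(ii) If $w(y)=2^{-k}$, then $\|y-c_s\|_\infty\le2n2^k$ for some $s$. When $k=H$ this holds with $s=0$. Thus $w(y)\rho(y)\le2n\sqrt N$.

(iii) There are at most $2T$ boxes $B_{k,s}$ with $s>t$. Given the walk up to time $s-1$, the point $c_s^k$ is uniform on $2^n$ points at pairwise sup-distance $2^{k+1}$. At most one of these is at sup-distance less than $2^k$ from $y^k$.
\end{proof}

\subsection{The hard instances}

The adversary will need to push each coordinate of $y$ in a direction that depends on which side of the walk it lies. The following standard embedding lets a linear loss do this in low dimension.

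\begin{lemma}\label{lem:embed}
There are $m\lesssim1$, a number $\alpha\in(0,1)$ with $1/\alpha\lesssim1$, and vectors $f(a),e(c)$ in the unit ball of $\R^m$, indexed by the integers $a,c\in[-M,M]$, such that $\ip{f(a)}{e(c)}\ge\alpha$ if $a\ge c$ and $\ip{f(a)}{e(c)}\le-\alpha$ if $a<c$.
\end{lemma}

\begin{proof}
Place these integers in order at the leaves of a binary tree of depth $h=O(\log M)$. Map $a$ to the indicator vector of its path to the root. Map $c$ to the indicator vector of at most $h+1$ nodes whose subtrees partition the leaves from $c$ onwards. The inner product is $1$ if $a\ge c$ and $0$ otherwise. Append a coordinate $1$ to the first vector and $-1/2$ to the second, and divide both by $\sqrt{h+2}$. The inner products become $\pm1/(2h+4)$. Apply (F4) with $\epsilon=1/(4h+8)$ and divide all vectors by $\sqrt2$. This gives $m=O(h^3)$ and $\alpha=1/(8h+16)$.
\end{proof}

Fix a \emph{bonus} $b\in\{0,\alpha/4\}$. Let $E=(\R^m)^N\times\R\times\R$ and
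\[
\cL=\{(\ell^{(1)},\dots,\ell^{(N)},\zeta,b)\in E:\ |\ell^{(i)}|\le1,\ |\zeta|\le1\}.
\]
Actions will be affine maps from $\R^N$ to $E$. A \emph{basic action} is specified by a point $y\in\Theta$, an integer point $a\in\Theta$ with $a_i\le y_i\le a_i+1$ for all $i$, and a stake $\sigma\in[w(y),1]$. It is the map
\[
A(\theta)=\big(\sigma(y_1-\theta_1)f(a_1),\ \dots,\ \sigma(y_N-\theta_N)f(a_N),\ 0,\ -1\big).
\]
The set $\cX$ of basic actions is compact because $w$ is lower semicontinuous. A basic action satisfies
\begin{equation}\label{eq:payoff}
\ip{A(\theta)}{\ell}=\sigma\ip{y-\theta}{h}-b,\qquad\text{where }h_i=\ip{f(a_i)}{\ell^{(i)}}\in[-1,1].
\end{equation}

\paragraph{The approachability instance.} Take $\cP=\conv\cX$ and $u_\theta(A,\ell)=\ip{A(\theta)}{\ell}$. Then $|u|\le\Lambda:=2MN+2$, and $\sqrt T\le\Lambda\lesssim\sqrt T$. The instance is approachable, since choosing $y=\theta$ makes $u_\theta\le0$ for every loss.

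\paragraph{The proper $\phi$-regret instance.} Define the map $A^\circ(\theta)=(0,\dots,0,\Lambda\theta_1,0)$, where $\theta_1$ is the first coordinate of block $0$. Let $S\subseteq E$ be the set of vectors whose first $N$ components have norm at most $2M$ and whose last two components are at most $\Lambda M$ and $1$ in absolute value. Actions are pairs $(A,x)$ of an affine map and a vector of $E$, and losses are pairs $(0,\ell)$ with $\ell\in\cL$. Set
\[
\cP=\conv\big((\cX\times\{0\})\cup(\{A^\circ\}\times S)\big),\qquad\phi_\theta(A,x)=(A^\circ,-A(\theta)).
\]
The map $\phi_\theta(A,x)$ is affine in $\theta$ and in $(A,x)$. We have $-A(\theta)\in S$ for all $\theta\in\Theta$ and all $A\in\cX\cup\{A^\circ\}$, so the instance is proper. Its payoff is
\[
u_\theta((A,x),\ell)=\ip{A(\theta)+x}{\ell},
\]
which agrees with \eqref{eq:payoff} on basic actions. Here $|u|\le5\Lambda M$, and $T\le5\Lambda M\lesssim T$. When $b=0$, the loss set is symmetric.\footnote{It can also be made full-dimensional. Adding a sufficiently small ball to it changes $\Val_T$ by an arbitrarily small amount, and the adversary below remains legal.}

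Both instances have dimension $d\lesssim1$, and only $\cP$ depends on the walk.

\subsection{A learner who knows the walk}

\begin{lemma}\label{lem:informed}
If the walk is good, both instances have $\Val_T\lesssim T^{3/4}$ when $b=0$, and $\Val_T\lesssim\sqrt T$ when $b=\alpha/4$.
\end{lemma}

\begin{proof}
Let $\psi(z)=z-\ln(1+z)$ and $K=21n^2N$. Define the regularizer
\[
R(y)=\max_{0\le j\le T}R_j(y),\qquad R_j(y)=2\ip{\nu_j}{y-c_j}+\psi(|y-c_j|).
\]
Each $R_j$ is convex and $3n$-Lipschitz. By \eqref{eq:sharp}, $R_j(c_s)\le-|c_j-c_s|$, so $R$ vanishes on the walk. Therefore $|R(y)|\le3n\rho(y)$, and Lemma~\ref{lem:stake}(ii) gives $|R|\le K2^H$ on $\Theta$.

We next show that $R$ is strongly curved wherever the stake is high. Suppose that $j$ attains the maximum at $y\in\Theta$, and let $c_s$ be a point of the walk nearest to $y$. Then
\[
-3n\rho(y)\le R_j(y)\le-|c_j-c_s|+3n\rho(y).
\]
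So $|c_j-c_s|\le6n\rho(y)$, and by Lemma~\ref{lem:stake}(ii),
\[
1+|y-c_j|\le7n(1+\rho(y))\le W(y):=\frac K{\sqrt N\,w(y)}.
\]
The Hessian of $R_j$ at a point $y'$ is at least $(1+|y'-c_j|)^{-2}$ times the identity. For a step $\Delta$ from $y$, the second-order Taylor remainder of $R_j$ is therefore at least
\[
\int_0^1\frac{(1-z)|\Delta|^2}{(W(y)+z|\Delta|)^2}\,dz=\psi\big(|\Delta|/W(y)\big).
\]
The directional derivative $R'(y;\Delta)$ equals $\ip{\nabla R_j(y)}{\Delta}$ for some maximizing $j$. Hence
\begin{equation}\label{eq:curved}
R(y+\Delta)\ge R(y)+R'(y;\Delta)+\psi\big(|\Delta|/W(y)\big).
\end{equation}

The learner follows the regularized leader, with a parameter $\lambda\ge2K$. Write $g_s=\sigma_sh_s$ for the vector appearing in \eqref{eq:payoff} in round $s$, and put
\[
\Psi_t=\min_{y\in\Theta}\Big[\lambda R(y)+\sum_{s\le t}\ip{g_s}y\Big].
\]
In round $t$, the learner takes a point $y_t$ that attains $\Psi_{t-1}$. It plays the basic action with point $y_t$, integer point $\lfloor y_t\rfloor$ and stake $\sigma_t=w(y_t)$. Then $|g_t|W(y_t)\le K$. By \eqref{eq:curved} and the first-order optimality of $y_t$,
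\[
\Psi_t\ge\Psi_{t-1}+\ip{g_t}{y_t}-\max_{z\ge0}\,[Kz-\lambda\psi(z)].
\]
The maximum equals $\lambda(-\beta-\ln(1-\beta))$ with $\beta=K/\lambda\le1/2$, so it is at most $K^2/\lambda$. Sum over rounds, and use $\Psi_t\le\lambda R(\theta)+\sum_{s\le t}\ip{g_s}{\theta}$ for every $\theta\in\Theta$. This yields
\[
\AppLoss_t\le2\lambda K2^H+t\,(K^2/\lambda-b)\qquad\text{for all }t.
\]
Take $\lambda=2KT^{1/4}$ if $b=0$, and $\lambda=K^2/b$ if $b=\alpha/4$.
\end{proof}

\subsection{A learner who must query the oracle}

\begin{lemma}\label{lem:blind}
Consider either instance, with either value of $b$. For every learner making at most $2^{n/2}$ calls, there are a good walk and a fixed loss sequence for which $\E\AppLoss_T\ge\alpha T/5$.
\end{lemma}

\begin{proof}
Draw the walk at random and use the losses
\[
\ell_t=\big(e(c_{t,1}),\dots,e(c_{t,N}),\ \zeta_t,\ b\big),\qquad\zeta_t=c_{t,1}-c_{t-1,1}\in\{\pm1\},
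\]
where $e(c)=0$ for $|c|>M$. Let $\cF_t$ be generated by the learner's coins and $c_0,\dots,c_t$.

\emph{The oracle does not reveal the future.} Let $\cP_t$ be the action set built from $w_t$ in place of $w$. It is determined by $\cF_t$ and contains $\cP$. Consider a simulated run in which the calls made in round $t$ are answered using $\cP_{t-1}$. If the learner ever exceeds its budget or fails to return an action in $\cP_{t-1}$, the simulation plays a fixed basic action of stake $1$ from then on. The simulated action $\tilde p_t\in\cP_{t-1}$ is $\cF_{t-1}$-measurable.

By Carath\'eodory's theorem, an answer given in round $t$ is a convex combination of at most $d+1$ generators of $\cP_{t-1}$, which we select as a function of $\cF_{t-1}$. Such a generator can lie outside $\cP$ only if it is a basic action whose point $y$ has $w(y)\ne w_{t-1}(y)$. By Lemma~\ref{lem:stake}(iii), all answers lie in $\cP$ except with probability $2^{n/2}(d+1)\,2T2^{-n}$, which is negligible.

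If the first minimizer of a function over $\cP_{t-1}$ lies in $\cP$, it is also the first minimizer over $\cP$. So, except with negligible probability, the walk is good and the true run coincides with the simulated one.

\emph{Every simulated round is costly.} Condition on $\cF_{t-1}$, and suppose that $t-1$ is tame. Take a basic action $(y,a,\sigma)$ with $\sigma\ge w_{t-1}(y)$. If $a_i\ge c_{t,i}$ then $y_i\ge c_{t,i}$, and otherwise $y_i\le c_{t,i}$. So \eqref{eq:payoff} and Lemma~\ref{lem:embed} show that its payoff against $\ell_t$, at $\theta=c_t$, is at least
\[
\alpha\sigma\|y-c_t\|_1-b.
\]
The conditional expectation of $\|y-c_t\|_1$ is at least $\|y-c_{t-1}\|_\infty$ by Jensen's inequality. It is also at least $1$, because the first coordinate moves by a random sign. By Lemma~\ref{lem:stake}(i), the expected payoff is at least $\alpha/2-b\ge\alpha/4$.

In the proper instance we must also consider the generators $(A^\circ,x)$. Since $\zeta_t$ has conditional mean $0$ and $c_{t,1}\zeta_t$ has conditional mean $1$, their expected payoff is at least $\Lambda-2MN-1=1$. By linearity,
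\[
\E[u_{c_t}(\tilde p_t,\ell_t)\mid\cF_{t-1}]\ge\alpha/4\qquad\text{whenever }t-1\text{ is tame}.
\]

\emph{One comparator collects all these costs.} The payoff is an affine function of $\theta\in\R^N$. Also $\E[c_T\mid\cF_t]=c_t$, and $(\tilde p_t,\ell_t)$ is $\cF_t$-measurable. Therefore
\[
\E\sum_{t=1}^Tu_{c_T}(\tilde p_t,\ell_t)=\E\sum_{t=1}^Tu_{c_t}(\tilde p_t,\ell_t).
\]
All terms are bounded by $(nT)^{O(1)}$, so events of negligible probability contribute negligibly. The right side is thus at least $\alpha T/4$ minus a negligible amount. On good walks $c_T\in\Theta$, so the true run has $\E[\mathbf 1_{\text{good}}\AppLoss_T]\ge\alpha T/5$. Some good walk attains this bound, and that walk determines the loss sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let each family range over the good walks. For (a) and (b), use the proper instance with $b=0$ and $b=\alpha/4$ respectively, and divide the losses by $5\Lambda M$. For (c), use the approachability instance with $b=\alpha/4$, and divide the losses by $\Lambda$. These normalizing factors are $T$ and $\sqrt T$ up to $n^{O(1)}$. Lemmas~\ref{lem:informed} and~\ref{lem:blind} now give the two columns.
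\end{proof}

\section{Efficient reductions do not preserve rates}

We now combine the upper and lower bounds.

\begin{theorem}\label{thm:red}
The following hold for all large $T$, already on instances of dimension $\polylog T$.
\begin{enumerate}
\item Every efficient reduction from approachability, or from proper $\phi$-regret, to external regret has distortion at least $\sqrt T/\polylog T$.
\item Every efficient reduction from proper $\phi$-regret with symmetric losses to external regret has distortion at least $T^{1/4}/\polylog T$.
\item Every efficient reduction from approachability to symmetric instances with horizons $T'\le T$ has distortion at least $T^{1/4}/\polylog T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $n=\lceil(\ln T)^3\rceil$, and let $V$ be the bound on $\Val_T$ stated there, so that $1/T\le V\le T$. Take an efficient reduction with distortion $c$.

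For the first two claims, use the learner of Theorem~\ref{thm:ext} as the black box. Choose $\delta=1/\poly(T)$ so that all its runs succeed with probability $1-T^{-2}$. Each successful run has loss at most $\rho V'$ with $\rho=\polylog T$. The resulting learner has expected loss at most $c\rho V+1/T\le(c\rho+1)V$, and it makes $\poly(T)\le2^{n/2}$ oracle calls. Rows (b) and (c) of Theorem~\ref{thm:lower} give $c\rho+1\ge\sqrt T/n^{2C}$. Row (a) gives $c\rho+1\ge T^{1/4}/n^{2C}$.

For the third claim, use row (c) with the learner of Theorem~\ref{thm:sym}, for which $\rho=T^{1/4}\polylog T$. If some horizon $T'$ is smaller than $j=\max\{d',100\}$, run that learner with horizon $jT'$ and bound $jV'$. This bound is valid, because restarting $\cA^*$ shows $\Val_{jT'}\le j\Val_{T'}$, and the change costs only a factor $\polylog T$.
\end{proof}

A reduction is free to ignore its black box. The classical algorithm therefore shows that the exponent $1/2$ is tight for approachability with $V\ge1$, a regime that includes row (c). Likewise, Theorem~\ref{thm:sym} shows that the exponent $1/4$ in the second claim is tight.

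\section{Conclusion}

Approachability and external regret minimization are equivalent if one asks only for sublinear loss. For an efficient learner that aims at the optimal rate of each instance, they differ by a factor $\sqrt T$. With symmetric losses, $\phi$-regret lies halfway between them, at $T^{1/4}$, whether or not the transformations are proper.

Our lower bounds count oracle calls, and we do not claim that the oracles of the hard instances can be implemented in polynomial time. It would be interesting to obtain the same exponents for explicitly described instances under a standard hardness assumption, and to identify natural classes of transformations for which the factor $T^{1/4}$ can be avoided.

\appendix

\section{Learning without a bound on the optimal loss}\label{app:doubling}

A doubling argument removes the input $V$ from both algorithms.

\begin{theorem}
Suppose the learner is given only a tolerance $\gamma\in(0,1]$, and put $V^*=\Val_T(\cI)+\gamma$. In time polynomial in $d$, $T$, $1/\delta$ and $\log(1/\gamma)$, it can guarantee loss
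\begin{itemize}
\item $O(d^2\log^2(2T)+d\log(2T/\gamma))\,V^*$ on external regret instances, and
\item $O(d\log(2T/\gamma))\,T^{1/4}V^*$ on symmetric instances with $T\ge\max\{d,100\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Start with the guess $V=\gamma$. Whenever a failure occurs, as defined below, restart with the guess $\min\{2V,T\}$. There are $O(\log(2T/\gamma))$ phases, and the total loss is at most the sum of their losses. We may assume that all sampling estimates are accurate in the phases where they are needed. Then no failure occurs once $V\ge\Val_T$, so the guesses sum to $O(V^*)$.

For symmetric instances, a failure means that we find no point at which \eqref{eq:program} is at most $3$. The proof of Theorem~\ref{thm:sym} used $V\ge\Val_T$ only to find this point. Its bound therefore holds in every phase.

For external regret, there are two kinds of failure. The first is that, for some sampled pair, we find no point at which the discretized left side of \eqref{eq:pair} is at most $2B/T$ for all $\ell$. This is detected before playing. The second is that the regret of the phase exceeds the bound of Theorem~\ref{thm:ext}. It remains to bound the regret of the last round of such a phase.

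The grid for $\lambda$ contains $0$, so every action played satisfies $\gap_\ell(p_t)\le2B/T+\max_{x\in\cK}\gap_\ell(x)$. Let $p_1^*$ be the first action of $\cA^*$. For $x\in\cK$, the affine function $\ell\mapsto\ip{x-p_1^*}{\ell}+\Val_T$ is at least $\gap_\ell(x)\ge0$ on $\cL$. By \eqref{eq:center}, it is at most $2(d+1)(\tau+\Val_T)$. The last round thus adds $O(B+d\Val_T)$, and summing over phases proves the claim.
\end{proof}

\end{document}
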